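\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\cov{\textnormal{Cov}}
\def\var{\textnormal{Var}}
\def\sym{\operatorname{sym}}
\def\pa{\operatorname{pa}}
\def\Q{\mathbb{Q}}
\def\P{\mathcal{P}}

\title{\bf Identification of causal effects under equi-confounding without instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equi-confounding permits the transport of confounding bias between populations whose causal effects differ. Its existing use requires an instrumental variable (IV), or a similar device, to measure the bias in an auxiliary population. We show that in linear causal systems no such device is needed in any population. Consider $p$ variables observed in two populations. Every pair may be confounded, every effect and error variance may differ between the populations, and the causal graph and order are unknown. Suppose that each variable is involved in at most $\Delta$ causal relations or exceptions to equi-confounding, and that no exception falls on a causal relation. If $p\ge 6\Delta+2$, the true system is generically the unique sparsest one that reproduces the two covariance matrices. The conclusion can fail when $p<3\Delta$. For fixed $\Delta$, the system can be recovered in polynomial time. With sufficiently many auxiliary populations and a known graph of any density, we characterize exactly which effects are identified. We also give a consistent graph selector and asymptotically normal estimators.
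\end{abstract}

\section{Introduction}

An auxiliary population can help to remove unmeasured confounding from a target population even when their causal effects differ. \citet{li2024} established this under an equi-confounding assumption, which equates the covariance of the treatment and the control potential outcome across the populations. An instrumental variable (IV) identifies this covariance in the auxiliary population, and it is then subtracted from the observed covariance in the target population. The assumption is related to those behind difference-in-differences and negative outcome controls \citep{sofer2016}. The method still needs one population in which confounding has been overcome by other means. Often there is none, although many variables are recorded. For example, gene expression may be measured in two cell types that have different regulatory effects but share hidden sources of variation. We ask whether shared confounding can then identify the effects by itself.

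One strand of literature avoids IVs by holding the causal effects fixed while other features of the distribution change. It includes identification through heteroscedasticity \citep{rigobon2003,lewbel2012,tchetgen2021} and invariance across environments \citep{rothen2015,rothen2019,gimenez2020,kivva2025,schur2026}. \citet{zou2026} use heteroscedasticity to construct surrogate instruments for causal discovery. The closest precursor of our model is that of \citet{rothen2015}, who allow an arbitrary shared error covariance and cancel it by subtracting covariance matrices. This cancellation requires common effects, so it is unavailable in the setting that motivates equi-confounding.

A second strand allows the effects to change but takes the structural errors to be uncorrelated \citep{bacchiocchi2015,wang2018}. A third studies correlated errors in a single population, where identification rests on pairs of variables being unconfounded \citep{brito2002,foygel2012}. In that setting \citet{asiaee2026} study sparsest representations when the graph is unknown. To our knowledge, no existing result identifies a causal graph and its effects from second moments when all pairs are confounded and all effects may change.

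We prove that one auxiliary population suffices for this purpose in sparse linear systems. No bound is placed on the number or strength of the hidden confounders. The causal graph, its order and the pairs at which equi-confounding fails may all be unknown. The permitted degree of the graph is a constant fraction of the number of variables, and our constant is within a factor of two of the best possible. We also treat multiple auxiliary populations, which \citet{li2024} proposed as a way to gain efficiency. They turn out to give identification as well. For a known graph, the only remaining obstruction is a division of the variables into two groups such that every member of the first is a direct cause of every member of the second.

Section \ref{sec:id} states the model and the identification results. Section \ref{sec:est} treats computation and estimation, and Section \ref{sec:disc} discusses limitations. All proofs are in the supplementary material that follows.

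\section{Notation, assumptions, and identification}\label{sec:id}

Let $R=0$ indicate the target population and $R=1$ the auxiliary population. In each we observe $W=(W_1,\ldots,W_p)^\T$, with positive definite covariance matrix $\Sigma_r$ given $R=r$. Baseline covariates are suppressed; the identification results can be applied within their strata.

\subsection{Preliminary assumptions}

\begin{assumption}[Acyclic linear system]\label{a:lin}
Given $R=r$, the structural equations are $W=\alpha_r+\Lambda_rW+\varepsilon$, where $E(\varepsilon\mid R=r)=0$ and $\var(\varepsilon\mid R=r)=\Omega_r$. Let $G_r$ have an edge $i\to j$ when $(\Lambda_r)_{ji}\ne0$. The union $G$ of these graphs is acyclic.
\end{assumption}

Write $A_r=I-\Lambda_r$. The direct and total effects of $W_i$ on $W_j$ in population $r$ are $(\Lambda_r)_{ji}$ and $(A_r^{-1})_{ji}$, and
\begin{equation}\label{e:cov}
A_r\Sigma_rA_r^\T=\Omega_r .
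\end{equation}
The off-diagonal entries of $\Omega_r$ measure unmeasured confounding. Since they are unrestricted, every acyclic $\Lambda_r$ is compatible with $\Sigma_r$, and one population alone says nothing about the effects.

\begin{assumption}[Equi-confounding]\label{a:eq}
$(\Omega_0)_{ij}=(\Omega_1)_{ij}$ whenever $i\to j$ in $G$.
\end{assumption}

For $W=(X,Y)^\T$ with a binary treatment $X$ and an outcome $Y$, this is the equi-confounding assumption of \citet{li2024} under their no-interaction condition. Put $E=\Omega_0-\Omega_1$. A pair $\{i,j\}$ with $i\neq j$ and $E_{ij}\ne0$ is called an \emph{exception}, and $H$ denotes the set of exceptions. We will require equi-confounding for most pairs, in the sense that $H$ is sparse. The diagonal of $E$ is unrestricted.

\begin{example}\label{ex:sem}
Suppose that the hidden confounders $U$ are independent of $R$, that they remove all confounding, and that
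\[
E(W_j\mid W_1,\ldots,W_{j-1},U,R)=\alpha_{R,j}+\sum_{i<j}(\Lambda_R)_{ji}W_i+\zeta_j(U)
\]
for arbitrary centered, square integrable functions $\zeta_j$. The differences $\varepsilon_j-\zeta_j(U)$ are uncorrelated with each other and with all functions of $U$. Hence $(\Omega_r)_{ij}=\cov\{\zeta_i(U),\zeta_j(U)\}$ for $i\ne j$. Assumption \ref{a:eq} holds and $H$ is empty. The variables may be discrete or continuous.
\end{example}

A \emph{representation} of $(\Sigma_0,\Sigma_1)$ is any $(\Lambda_0,\Lambda_1,\Omega_0,\Omega_1)$ that satisfies \eqref{e:cov}, has an acyclic union graph, and obeys Assumption \ref{a:eq}. Its \emph{pattern} is $\P=(G_0,G_1,H)$, and its \emph{size} is
\[
s(\P)=|G_0|+|G_1|+|H|,
\]
where $|G_r|$ counts edges. Let $\Gamma$ be the undirected graph formed by the edges of $G$ and the pairs in $H$. The \emph{degree} of $\P$ is the maximum degree of $\Gamma$.

Given a pattern, the free parameter $\theta$ consists of the entries of $\Lambda_r$ on $G_r$, all distinct entries of $\Omega_0$, and the entries of $E$ on the diagonal and on $H$. We call $\theta$ \emph{generic} if its coordinates are algebraically independent over $\Q$. Lebesgue almost every $\theta$ is generic.

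\subsection{Identification with one auxiliary population}

A small case shows where the information comes from.

\begin{example}\label{ex:three}
Let $W=(N,X,Y)^\T$. Suppose that the only edge is $X\to Y$, with coefficient $\beta_r$, and that $H$ is empty. Write $\sigma_r^2=\var(X\mid R=r)$, and let $c$ be the common covariance of $N$ and $X$. Let $d_N$ and $d_X$ be the changes in $\cov(N,Y)$ and $\cov(X,Y)$ from $R=0$ to $R=1$. Then $d_N=c(\beta_1-\beta_0)$ and $d_X=\beta_1\sigma_1^2-\beta_0\sigma_0^2$. If $c\neq0$ and $\sigma_0^2\ne\sigma_1^2$, then
\[
\beta_0=\frac{d_X-\sigma_1^2d_N/c}{\sigma_1^2-\sigma_0^2}.
\]
The variable $N$ is confounded with both $X$ and $Y$, so it is not an IV in either population.
\end{example}

In general, equi-confounding gives coupled quadratic equations in the effects, and each candidate pattern gives a different system. Our main result compares all of these systems at once.

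\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:lin} and \ref{a:eq} hold with a pattern $\P$ of degree at most $\Delta$, where $\Delta\ge1$, and that $\theta$ is generic. If $p\ge6\Delta+2$, then the true $(\Lambda_0,\Lambda_1,\Omega_0,\Omega_1)$ is the only representation of $(\Sigma_0,\Sigma_1)$ with size at most $s(\P)$.
\end{theorem}

If the pattern is known, all effects in both populations are therefore identified. If it is unknown, the sparsest representation recovers both graphs, the exceptions and all effects. The competing representations may have any causal order and any degree. The preference for sparsest representations is standard in causal discovery \citep{raskutti2018,asiaee2026}. Here it leaves no Markov equivalence class to resolve.

The proof compares tangent spaces, an idea that \citet{connelly2005} used for the global rigidity of frameworks. It shows that a competitor must transform the structural errors in the same way in both populations. The main estimate is a rank condition that survives the deletion of two variables; redundancy plays a similar role in \citet{tanigawa2015}. The last step uses a row-by-row recursion of the kind familiar from bow-free models \citep{brito2002}.

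The linear relation between $p$ and $\Delta$ cannot be avoided.

\begin{proposition}\label{p:lower}
If $2\le p<3\Delta$, there is a pattern of degree at most $\Delta$, with $H$ empty, such that every generic $\theta$ admits a second representation supported on that pattern and having a different $\Lambda_0$.
\end{proposition}

\begin{remark}\label{r:ties}
A generic $\theta$ has different effects in the two populations on every edge. Common effects can also be allowed. Let a pattern declare that some edges have a common coefficient, and count each such coefficient once in the size. Theorem \ref{t:main} then holds among representations that have no exceptions and follow a known causal order. It is not necessary to know which effects are common.
\end{remark}

\begin{remark}\label{r:factor}
The number of hidden confounders need not grow with $p$. Suppose that $p\ge6\Delta+2$, the pattern is known, and $\Omega_0=D+BB^\T$, where $D$ is diagonal and $B$ has at least $6\Delta+2$ columns. For generic $(\Lambda_0,\Lambda_1,E,D,B)$, all effects are identified, even among competitors that have no factor structure.
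\end{remark}

\subsection{Identification with several auxiliary populations}

Now let $R\in\{0,\ldots,K\}$. Suppose that every $\Lambda_r$ is supported on a known acyclic graph $G$ and that
\begin{equation}\label{e:many}
\Omega_r=D_r+\omega\qquad(r=0,\ldots,K),
\end{equation}
where $D_r$ is diagonal and $\omega$ is a common symmetric matrix with zero diagonal. An effect is identified if it has the same value in all such models with covariance matrices $\Sigma_0,\ldots,\Sigma_K$. A \emph{complete cut} of $G$ is a partition into nonempty sets $S$ and $S^c$ such that $i\to j$ for all $i\in S$ and $j\in S^c$.

\begin{theorem}\label{t:many}
Fix any $\omega$ whose off-diagonal entries are all nonzero, and let $K\ge p(p-1)/2$. For almost every $(\Lambda_r,D_r)_{r=0}^K$, the direct effect along an edge $i\to j$ in the target population is identified if and only if no complete cut separates $i$ and $j$. The same criterion holds for the total effect of an ancestor $i$ on $j$. The negative conclusion holds for every $K$.
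\end{theorem}

The obstruction is a change of sign of the confounding across the cut. It resembles the sign ambiguity of factor loadings, which also arises with parallel outcomes \citep{zhou2024}.

\subsection{Comparison}

The graph $X\to Y$ has a complete cut. Thus, with only a treatment and an outcome, covariance equi-confounding cannot replace the IV of \citet{li2024}, however many populations are available. The graph $Z\to X\to Y$ has no complete cut. Three auxiliary populations then suffice, although $Z$ is confounded with $X$ and $Y$ and is an invalid IV everywhere. At the other extreme, remove from a complete acyclic graph on $p\ge3$ vertices the edge from the first variable to the last. No complete cut remains, so this one exclusion identifies every effect in the system.

Compared with \citet{li2024}, we need more measured variables, linear effects among them, and equi-confounding for more pairs. In return, no population needs an IV, an experiment or an unconfounded pair. Genericity takes the place of IV relevance. In Example \ref{ex:three}, it ensures that $N$ is in fact confounded with $X$ and that the treatment variance changes.

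\section{Computation and estimation}\label{sec:est}

\subsection{Recovery in polynomial time}

Theorem \ref{t:main} suggests a search over all patterns, which can be avoided. Put $m=6\Delta+2$. We will show that, for each pattern of degree at most $\Delta$ on $m$ variables, a generic parameter is a rational function of the two covariance matrices. For fixed $\Delta$ these formulas form a finite list. Consider the following procedure.
\begin{enumerate}
\item For every set $S$ of $m$ variables, evaluate each formula in the list. Start a run whenever the result is a representation of the covariance matrices of $W_S$.
\item Given a representation on $S$ with residuals $\varepsilon_k$, consider all $j\notin S$ and $S_0,S_1,S_H\subset S$ such that $S_H$ is disjoint from $S_0\cup S_1$ and $|S_0\cup S_1\cup S_H|\le\Delta$. In increasing order of $|S_0|+|S_1|+|S_H|$, try to solve the linear equations
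\begin{equation}\label{e:extend}
\cov(W_j-\lambda_0^\T W_{S_0},\varepsilon_k\mid R=0)=\cov(W_j-\lambda_1^\T W_{S_1},\varepsilon_k\mid R=1)
\end{equation}
for all $k\in S\setminus S_H$. Add $j$ to $S$ with the first solution found, and repeat. Abandon the run if there is no solution.
\item Return the smallest representation produced by a completed run.
\end{enumerate}

\begin{theorem}\label{t:alg}
Under the conditions of Theorem \ref{t:main}, $\theta$ is a rational function of $(\Sigma_0,\Sigma_1)$. For fixed $\Delta$, the procedure recovers the true representation from these matrices in $O(p^{7\Delta+5})$ arithmetic operations and comparisons.
\end{theorem}

\subsection{Estimation}

Suppose that $p$ is fixed and that we have independent random samples of sizes $n_r$, with $n=n_0+n_1$ and $n_r/n\to\pi_r\in(0,1)$. For a candidate pattern $\P'$ with coefficient vector $\lambda$, let $\hat g_{\P'}(\lambda)$ list the entries of
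\[
A_0\hat\Sigma_0A_0^\T-A_1\hat\Sigma_1A_1^\T
\]
over pairs $i<j$ that are not exceptions of $\P'$. Here $\hat\Sigma_r$ is the sample covariance matrix. Restrict each coefficient to a compact interval that contains the true values and zero in its interior. Choose $(\hat\P,\tilde\lambda)$ to minimize
\[
\|\hat g_{\P'}(\lambda)\|^2+a_ns(\P'),\qquad\text{where } a_n\to0,\quad na_n\to\infty .
\]
Define $V=\sum_r\pi_r^{-1}\var\{(\varepsilon_i\varepsilon_j)_{i<j,\,\{i,j\}\notin H}\mid R=r\}$. Let $\hat V$ be its sample analogue based on $(\hat\P,\tilde\lambda)$, and let $\hat\lambda$ minimize $\hat g_{\hat\P}^\T\hat V^{-1}\hat g_{\hat\P}$.

\begin{theorem}\label{t:est}
Suppose that the conditions of Theorem \ref{t:main} hold, $W$ has finite fourth moments, and $V$ is nonsingular. Then $\hat\P=\P$ with probability tending to one. The Jacobian $J$ of the population moments at the true $\lambda$ has full column rank, and
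\[
n^{1/2}(\hat\lambda-\lambda)\to N\{0,(J^\T V^{-1}J)^{-1}\},\qquad
n\,\hat g_{\hat\P}(\hat\lambda)^\T\hat V^{-1}\hat g_{\hat\P}(\hat\lambda)\to\chi^2_{p(p-1)/2-s(\P)}
\]
in distribution.
\end{theorem}

Intervals for total effects follow from the delta method. For a prespecified pattern, the second limit gives a joint test of its exclusions and equi-confounding restrictions.

\section{Discussion}\label{sec:disc}

Under equi-confounding, the bias need not be measured in one population before it is removed from another. In a sparse linear system, two confounded populations generically determine both the bias and their different effects.

The results have several limits. First, Assumption \ref{a:eq} remains substantive. For example, a violation on an edge whose cause has no parents and no other exceptions can be absorbed into the effects without detection. Second, identification can be weak near exceptional parameter values, and the limits in Theorem \ref{t:est} are pointwise. Theorem \ref{t:main} makes no claim when confounding is absent or generated by few factors, beyond Remark \ref{r:factor}. Third, Theorem \ref{t:alg} concerns exact covariance matrices, and we have not studied finite-sample performance. Finally, the optimal constant in Theorem \ref{t:main} lies between three and six, and we have not determined it.

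\section*{Supplementary material}

Write $\sym(C)=C+C^\T$ and $x\odot y=\sym(xy^\T)$, and let $e_j$ be the $j$th coordinate vector. Let $N(j)$ be the set of neighbors of $j$ in $\Gamma$, and put $N[j]=N(j)\cup\{j\}$. A matrix $C$ is supported on $G$ if $C_{ji}=0$ unless $i\to j$. We often use the fact that a nonzero rational function over $\Q$ is defined and nonzero at a generic point.

\subsection*{S1\quad Two lemmas}

In this section $\Gamma$ has degree at most $\Delta$ and $p\ge6\Delta+2$.

\begin{lemma}\label{l:inj}
Let $\Omega$ be a symmetric matrix whose distinct entries are algebraically independent over $\Q$, and let $S\subset\{1,\ldots,p\}$ have $p-2$ elements. Suppose that $C$ is supported on $G$ and that $\sym(C\Omega)_{jk}=0$ for all distinct $j,k\in S$ that are not adjacent in $\Gamma$. Then the rows of $C$ indexed by $S$ vanish.
\end{lemma}

\begin{proof}
The equations involve only rows in $S$, so set the other rows to zero. Suppose that $C\ne0$. Choose a largest nonsingular submatrix $C_{\mathcal{IJ}}$ with disjoint row and column sets. Its order $\rho$ is at least one. Rescale $C$ so that one entry of this submatrix equals one. For distinct $k,l\notin\mathcal I\cup\mathcal J$, maximality gives
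\[
C_{kl}=C_{k\mathcal J}C_{\mathcal{IJ}}^{-1}C_{\mathcal Il}.
\]
Thus $C$ is a rational function of its entries on the at most $2\rho\Delta$ edges that meet $\mathcal I\cup\mathcal J$. Also, $G$ has at most $p\Delta/2$ edges. The transcendence degree $d$ of $\Q(C)$ over $\Q$ therefore satisfies
\begin{equation}\label{e:upper}
d\le\min(2\rho\Delta,\ p\Delta/2)-1 .
\end{equation}

For $1\le t\le\rho$, take a nonsingular $t\times t$ submatrix $C_{\mathcal I'\mathcal J'}$ of $C_{\mathcal{IJ}}$, and put $\mathcal K=S\setminus(\mathcal I'\cup\mathcal J')$. We claim that the linear forms $Y\mapsto\sym(CY)_{jk}$ on symmetric matrices, for $j\in\mathcal I'$ and $k\in\mathcal K$, are linearly independent. Indeed, if $Y$ vanishes outside the block $\mathcal J'\times\mathcal K$ and its transpose, their values form the matrix $C_{\mathcal I'\mathcal J'}Y_{\mathcal J'\mathcal K}$, which is arbitrary.

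We have $|\mathcal K|\ge p-2-2t$. Each $j\in\mathcal I'$ has a neighbor in $\mathcal J'$, and so at most $\Delta-1$ neighbors in $\mathcal K$. With $q=p-1-\Delta$, it follows that $\Omega$ satisfies at least $t(q-2t)$ independent linear equations over $\Q(C)$. Since its entries are algebraically independent over $\Q$,
\begin{equation}\label{e:lower}
t(q-2t)\le d\qquad(1\le t\le\rho).
\end{equation}

If $q-2\rho\ge2\Delta$, then \eqref{e:lower} with $t=\rho$ contradicts \eqref{e:upper}. Otherwise $2\rho\ge p-3\Delta>p/2$, so $\rho>q/4$. We may then take $t$ to be an integer nearest to $q/4$, which gives $d\ge q^2/8-1/2$. Writing $p=6\Delta+2+x$ with $x\ge0$, we find
\[
q^2-4p\Delta=\Delta^2+2\Delta+6x\Delta+(1+x)^2>0 .
\]
Hence $d>p\Delta/2-1/2$, which again contradicts \eqref{e:upper}.
\end{proof}

Let $\mathcal D$ be the space of triples $c=(C_0,C_1,B)$, where $C_r$ is supported on $G_r$ and $B$ is symmetric and supported on the diagonal and $H$. Define
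\[
\Psi_\theta(c)=\sym(C_0A_0^{-1}\Omega_0-C_1A_1^{-1}\Omega_1)+B .
\]

\begin{lemma}\label{l:rigid}
Let $\theta$ be generic. Suppose that $p\times p$ matrices $P,Q$ and elements $c^{ab}\in\mathcal D$ satisfy
\begin{equation}\label{e:system}
(Pe_a)\odot e_b-e_a\odot(Qe_b)=\Psi_\theta(c^{ab})\qquad\text{for all }a\ne b .
\end{equation}
Then $P=Q=\kappa I$ for a scalar $\kappa$, and every $c^{ab}$ is zero. In particular, $\Psi_\theta$ is injective.
\end{lemma}

\begin{proof}
System \eqref{e:system} is linear and homogeneous in $(P,Q,(c^{ab}))$. Its coefficients are polynomials in $\theta$ over $\Q$, so its rank is largest at generic $\theta$. The stated solutions exist for every $\theta$. It therefore suffices to show that there are no others at one point, which need not satisfy positive definiteness.

Take $\Lambda_0=\Lambda_1=0$, $E=I$, and $\Omega_0=\Omega$ as in Lemma \ref{l:inj}. With $C^{ab}=C_0^{ab}-C_1^{ab}$, the right side of \eqref{e:system} is
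\[
\sym(C^{ab}\Omega)+\sym(C_1^{ab})+B^{ab}.
\]
The last two terms are supported on the diagonal and $\Gamma$. The left side of \eqref{e:system} vanishes outside rows and columns $a,b$. By Lemma \ref{l:inj}, only rows $a$ and $b$ of $C^{ab}$ can be nonzero.

Fix $a$, and let $u_b$ be row $b$ of $C^{ab}$. It is supported on $N(b)$. Entry $(b,k)$ of \eqref{e:system} gives
\begin{equation}\label{e:row}
P_{ka}=(u_b\Omega)_k\qquad\text{for }k\notin\{a\}\cup N[b].
\end{equation}
For $b,b'\ne a$, the vector $u_b-u_{b'}$ has at most $2\Delta$ nonzero entries, while $(u_b-u_{b'})\Omega$ has at least $p-2\Delta-3\ge2\Delta$ zero entries. Every square submatrix of $\Omega$ is nonsingular, because the symmetric Hilbert matrix has this property. Thus $u_b=u_{b'}$. The common vector is supported on $\bigcap_{b\ne a}N(b)$, which is empty. So all $u_b$ vanish. Given $k\neq a$, choose $b\notin\{a\}\cup N[k]$ in \eqref{e:row} to obtain $P_{ka}=0$. Hence $P$ is diagonal.

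The same argument with $b$ fixed shows that $Q$ is diagonal and that row $a$ of $C^{ab}$ vanishes. Thus $C^{ab}=0$. For nonadjacent $a\neq b$, entry $(a,b)$ of \eqref{e:system} now gives $P_{aa}=Q_{bb}$. Any two vertices have a common nonneighbor distinct from both, since $p>2\Delta+2$. It follows that $P=Q=\kappa I$.

Finally, $\sym(C_1^{ab})+B^{ab}=0$. The two terms have disjoint supports by Assumption \ref{a:eq}, and $G$ has no two-cycles. So $C_1^{ab}$, $B^{ab}$ and $C_0^{ab}$ all vanish.
\end{proof}

\subsection*{S2\quad Proof of Theorem \ref{t:main}}

Use primes for a competing representation with $s(\P')\le s(\P)$. Let $\Phi$ and $\Phi'$ be the polynomial maps from the free parameters of the two patterns to $(\Sigma_0,\Sigma_1)$. Their domains have dimensions $p(p+1)/2+p+s(\P)$ and $p(p+1)/2+p+s(\P')$.

\medskip\noindent\emph{Step 1: the tangent spaces agree.}
Perturb $\theta$ in a direction with $\dot\Lambda_r=C_r$ and $\dot E=B$. Differentiating \eqref{e:cov} gives $A_r\dot\Sigma_rA_r^\T=\dot\Omega_r+\sym(C_rA_r^{-1}\Omega_r)$. Therefore
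\begin{equation}\label{e:tangent}
A_0\dot\Sigma_0A_0^\T-A_1\dot\Sigma_1A_1^\T=\Psi_\theta(C_0,C_1,B).
\end{equation}
These identities and Lemma \ref{l:rigid} show that $d\Phi(\theta)$ is injective.

Since $\theta$ is generic, each $\partial/\partial\theta_l$ is a derivation of $\Q(\theta)$. In characteristic zero it extends to a derivation $\partial_l$ of $\Q(\theta,\theta')$. Applying it to $\Phi(\theta)=\Phi'(\theta')$ gives $d\Phi(\theta)e_l=d\Phi'(\theta')\,\partial_l\theta'$. So the image of $d\Phi(\theta)$ is contained in the image of $d\Phi'(\theta')$. The first has dimension $\dim\theta\ge\dim\theta'$, and hence the images are equal.

\medskip\noindent\emph{Step 2: the errors are transformed identically in both populations.}
Adding the same symmetric matrix $Y$ to $\Omega_0'$ and $\Omega_1'$ is a direction in the competing model. Put $M_r=A_r(A_r')^{-1}$. By Step 1 and \eqref{e:tangent},
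\[
M_0YM_0^\T-M_1YM_1^\T\in\operatorname{im}\Psi_\theta\qquad\text{for every symmetric }Y.
\]
Let $M=M_0M_1^{-1}$, and choose $Y$ so that $M_1YM_1^\T=e_a\odot(M^{-1}e_b)$. This gives \eqref{e:system} with $P=M$ and $Q=M^{-1}$. Lemma \ref{l:rigid} yields $M=\kappa I$, that is,
\[
A_1^{-1}A_0=\kappa\,(A_1')^{-1}A_0'.
\]
Both matrix products have unit diagonal by acyclicity, so $\kappa=1$. With $L=M_0^{-1}=M_1^{-1}$, we obtain
\begin{equation}\label{e:L}
A_r'=LA_r\quad(r=0,1),\qquad E'=LEL^\T .
\end{equation}

\medskip\noindent\emph{Step 3: $L=I$.}
Label the variables in a topological order of $G'$. Then $A_1^{-1}A_0=(A_1')^{-1}A_0'$ is lower triangular. For an edge $i\to j$ of $G$, the entry $(A_1^{-1}A_0)_{ji}$ is a nonzero polynomial in $\theta$: it reduces to $(\Lambda_1-\Lambda_0)_{ji}$ when the other coefficients are zero. Hence $i<j$. The order is thus topological for $G$ too, and $L$ is unit lower triangular.

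For every $i<j$, the competitor satisfies
\begin{equation}\label{e:rec}
(LEL^\T)_{ji}=0\ \text{ if } i\to j\text{ in }G',\qquad (LA_0)_{ji}=0\ \text{ otherwise}.
\end{equation}
Given the earlier rows of $L$, this is a square linear system for $z=(L_{j1},\ldots,L_{j,j-1})$. Its coefficient matrix is the identity when the leading $(j-1)\times(j-1)$ blocks of $A_0$, $E$ and $L$ are identities. Induction on $j$ shows that each system is nonsingular at generic $\theta$. It also shows that $L$ is a rational function of $(\Lambda_0,E)$, regular and equal to $I$ at $(0,I)$, whose leading blocks depend only on the corresponding leading blocks of $\Lambda_0$ and $E$.

Fix $j$. In these rational functions, specialize the leading $(j-1)\times(j-1)$ blocks of $A_0,A_1,E$ to the identity, leaving the parameters in row $j$ free. For $i<j$, equations \eqref{e:L} and \eqref{e:rec} become
\[
\big((A_0')_{ji},\,(A_1')_{ji},\,E'_{ji}\big)=\big((A_0)_{ji},\,(A_1)_{ji},\,E_{ji}\big)+z_i\,(1,1,1),
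\]
where $z_i=-E_{ji}$ if $i\to j$ in $G'$, and $z_i=-(A_0)_{ji}$ otherwise. An entry with a nonzero specialization is nonzero at generic $\theta$. We can now compare the contributions of the pair $\{i,j\}$ to the two sizes.
\begin{itemize}
\item Suppose that $i\to j$ in $G$. If this edge were absent from $G'$, then $(A_1')_{ji}$ would specialize to $(A_1-A_0)_{ji}\ne0$, a contradiction. So it belongs to $G'$, and $z_i=-E_{ji}=0$. Every nonzero coefficient on this edge is then nonzero in the competitor.
\item Suppose that $\{i,j\}\in H$, so the pair contributes one to $s(\P)$. If it is not an edge of $G'$, then $z_i=0$ and $E'_{ji}\ne0$, so it contributes one to $s(\P')$. If it is an edge of $G'$, both $(A_r')_{ji}$ specialize to $-E_{ji}\neq0$, so it contributes two.
\end{itemize}
All other pairs contribute zero to $s(\P)$. Since $s(\P')\le s(\P)$, no pair in $H$ is an edge of $G'$. We have also shown that $G\subset G'$. These two facts say that $L=I$ solves \eqref{e:rec}. The solution is unique, and the theorem follows from \eqref{e:L} and \eqref{e:cov}.\qed

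\medskip\noindent\emph{Proof of Remark \ref{r:ties}.}
Common coefficients restrict $\theta$ and $\mathcal D$ to linear subspaces. The point used in Lemma \ref{l:rigid} remains available, and the size still counts free parameters. Thus Steps 1 and 2 apply unchanged. Now $L$ is unit lower triangular, $E$ and $E'$ are diagonal, and $E$ is nonsingular. The matrix $LE=E'L^{-\T}$ is both lower and upper triangular, so $L=I$.\qed

\medskip\noindent\emph{Proof of Remark \ref{r:factor}.}
Use a topological order. The parameters of the first $m=6\Delta+2$ variables are algebraically independent, because $B$ has at least $m$ columns. Theorem \ref{t:main} identifies their structural equations. Given the earlier equations, the coefficients of variable $j>m$ solve a linear system. Its homogeneous form is
\[
(c_0A_0^{-1}\Omega_0-c_1A_1^{-1}\Omega_1)_k=0\qquad(k<j,\ \{j,k\}\notin H),
\]
where the row vector $c_r$ is supported on the parents of $j$ in $G_r$. It suffices to check that only $c_0=c_1=0$ solves it when $\Lambda_r=0$, $E=I$ and $B$ is generic. There it reads $\{(c_0-c_1)\Omega_0\}_k+(c_1)_k=0$. The set $\mathcal K$ of indices $k\le m$ outside $N(j)$ has at least $\Delta$ elements. With $\pa(j)$ denoting the parents in $G$, the block $B_{\pa(j)\cdot}B_{\mathcal K\cdot}^\T$ of $\Omega_0$ has full row rank. So $c_0=c_1$. The equations for $k\in\pa(j)$ then give $c_1=0$.\qed

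\subsection*{S3\quad Proof of Proposition \ref{p:lower}}

Divide the variables into groups $X,Y,N$ with $|X|=\min(\Delta,p-1)$ and $|Y|=\min(\Delta,p-|X|)$. Then $|N|<|X|$. In both populations let every member of $X$ be a parent of every member of $Y$, with no other edges and no exceptions. Write $\omega_{YX}$ and $\omega_{NX}$ for the common off-diagonal blocks of $\Omega_r$, and put
\[
F=\Omega_{0,XX}^{-1}-\Omega_{1,XX}^{-1}.
\]
This matrix is invertible at generic $\theta$.

Choose $u\ne0$ with $\omega_{NX}u=0$ and with entries in $\Q(\omega_{NX})$. By genericity, $b=\omega_{YX}u$ and $\kappa=u^\T F^{-1}u$ are nonzero. Set $v=F^{-1}u$ and $z=-2b/\kappa$. In population $r$, replace $\varepsilon_Y$ by
\[
\varepsilon_Y'=\varepsilon_Y+zv^\T\Omega_{r,XX}^{-1}\varepsilon_X .
\]
As the members of $X$ have no parents, this changes only the coefficients from $X$ to $Y$. It changes them in both populations.

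The covariance of $\varepsilon_Y'$ with $\varepsilon_X$ is $\omega_{YX}+zv^\T$ in both populations. Its covariance with $\varepsilon_N$ differs between them by $z(\omega_{NX}u)^\T=0$. Its variance matrices differ by
\[
E_{YY}+zb^\T+bz^\T+\kappa zz^\T=E_{YY},
\]
which is diagonal. This is the required second representation.\qed

\subsection*{S4\quad Proof of Theorem \ref{t:many}}

Use a topological order of $G$. Assume that the coordinates of $(\Lambda_r,D_r)_{r=0}^K$ are algebraically independent over $\Q(\omega)$.

\medskip\noindent\emph{Necessity.}
For a complete cut $(S,S^c)$, put
\[
L_r=\begin{pmatrix}I&0\\-2\omega_{S^cS}\Omega_{r,SS}^{-1}&I\end{pmatrix}.
\]
Then $L_r\Omega_rL_r^\T$ equals $\Omega_r$ with its two off-diagonal blocks negated, so \eqref{e:many} still holds. The matrix $L_rA_r$ differs from $A_r$ only on edges across the cut. This gives a second model with the same covariance matrices, for any $K$.

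For $i\in S$ and $j\in S^c$, the changes in the direct and total effects in the target population are rational functions of $(\Lambda_0,D_0)$. At $\Lambda_0=0$ and $D_0=dI$, both equal $2\omega_{ji}/d+O(d^{-2})$ as $d\to\infty$. They are therefore nonzero at the true parameter.

\medskip\noindent\emph{Sufficiency.}
Consider a competitor with common matrix $\omega'$. For diagonal $D$ with $\Omega=D+\omega$ positive definite, there is a unique unit lower triangular $L(D)$ such that $L\Omega L^\T$ agrees with $\omega'$ off the diagonal. Indeed, its rows are given recursively by
\begin{equation}\label{e:LD}
L_{j,<}=(\omega'_{j,<}L_<^{-\T}-\omega_{j,<})\,\Omega_<^{-1},
\end{equation}
where $<$ denotes the indices before $j$. Thus $L(D)$ is rational over $\mathbb F=\Q(\omega,\omega')$, and $A_r'=L(D_r)A_r$ for every $r$.

The field $\mathbb F$ has transcendence degree at most $p(p-1)/2\le K$ over $\Q(\omega)$. If the coordinates of each of the $K+1$ pairs $(\Lambda_r,D_r)$ were algebraically dependent over $\mathbb F$, their joint transcendence degree over $\Q(\omega)$ would fall short by at least one. So some pair is generic over $\mathbb F$. It follows that, identically in $(\Lambda,D)$,
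\[
L_{jk}(D)-\sum_iL_{ji}(D)\Lambda_{ik}=0\qquad(k<j,\ k\notin\pa(j)).
\]
Write $i\prec j$ if $\{i\}\cup\pa(i)\subset\pa(j)$. This is a strict partial order. Comparing coefficients of $\Lambda$ shows that, for $i\neq j$, $L_{ji}(D)\equiv0$ unless $i\prec j$.

Join two vertices if they are incomparable under $\prec$, and call the connected components \emph{blocks}. By transitivity, a vertex outside a block lies either below all of its members or above all of them. Hence the blocks are linearly ordered, they are intervals in our labeling, and each boundary between consecutive blocks is a complete cut. Two vertices that no complete cut separates thus lie in one block $b$. It suffices to prove $L_{bb}\equiv I$. Block triangularity then shows that the $(b,b)$ blocks of $A_0$ and $A_0^{-1}$ are the same in the competitor.

Fix large values for the entries of $D$ in the earlier blocks. Take Schur complements with respect to those blocks in $\Omega$ and $L\Omega L^\T$. We find that $L_{bb}(D_b+\eta)L_{bb}^\T$ agrees off the diagonal with a matrix $\eta'$, where $\eta$ and $\eta'$ do not depend on $D_b$. The off-diagonal entries of $\eta$ are close to those of $\omega_{bb}$, and so are nonzero. Absorb the diagonal of $\eta$ into $D_b$.

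For $i,j\in b$, put $h_{ji}=\eta'_{ji}-\eta_{ji}$ if $i<j$, and $h_{ji}=0$ otherwise. Let $D_b$ have entries $1/(tz_i)$ with $z_i>0$, and let $t\downarrow0$. Recursion \eqref{e:LD}, applied to $\eta$ and $\eta'$, gives
\[
(L_{bb}-I)_{ji}=t\,z_ih_{ji}+O(t^2).
\]
Therefore $h_{ji}=0$ unless $i\prec j$. For incomparable $j,k\in b$, we have $L_{jk}\equiv L_{kj}\equiv0$ and $\eta'_{jk}=\eta_{jk}$. The coefficient of $t$ in entry $(j,k)$ of $L_{bb}(D_b+\eta)L_{bb}^\T$ must vanish for every $z$. This yields
\begin{equation}\label{e:prop}
h_{ji}h_{ki}+h_{ji}\eta_{ki}+\eta_{ji}h_{ki}=0\qquad(i\in b).
\end{equation}

Fix $i$. The set $\{j\in b:h_{ji}=0\}$ contains $i$ and every vertex incomparable with $i$. If it contains $j\ne i$, then by \eqref{e:prop} and $\eta_{ji}\neq0$ it contains every vertex incomparable with $j$. By connectedness it is all of $b$. Thus $h=0$, and the recursion gives $L_{bb}=I$. This holds on an open set of $D$, and hence identically.\qed

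\subsection*{S5\quad Proofs of Theorems \ref{t:alg} and \ref{t:est}}

\begin{proof}[Proof of Theorem \ref{t:alg}]
The proof of Theorem \ref{t:main} also applies to competitors with complex entries. An automorphism of $\mathbb C$ that fixes the field $\Q(\Sigma_0,\Sigma_1)$ sends $\theta$ to such a competitor with the same pattern. It therefore fixes $\theta$. Consequently the coordinates of $\theta$ lie in $\Q(\Sigma_0,\Sigma_1)$. The resulting rational formula is valid at every generic parameter with that pattern.

Call $S$ ancestral if it contains the parents of all its members. The marginal system on an ancestral set is again generic and has degree at most $\Delta$. One run therefore starts from the true representation on the first $m$ variables of a topological order. Suppose that this run has reached the true representation on an ancestral set $S$. Some variable outside $S$ has all its parents in $S$, so step 2 finds a solution, say for variable $j$.

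We claim that $\pa(j)\subset S$. Let $l_r^\T$ be row $j$ of $A_r^{-1}$. Equation \eqref{e:extend} places
\[
g=(\Omega_0l_0-\Omega_1l_1)_S=\{\Omega_0(l_0-l_1)+El_1\}_S
\]
in the span of $|S_0|+|S_1|+|S_H|\le2\Delta<|S|$ vectors that depend only on parameters within $S$. If $j$ had a parent $i\notin S$, then $(l_0-l_1)_i\neq0$ by genericity. Through the free entries $(\Omega_0)_{ki}$, $k\in S$, the coordinates of $g$ would be algebraically independent over the field generated by all other parameters. So $g$ could not lie in that span, and the claim follows.

Thus $S\cup\{j\}$ is ancestral. The true equation for $j$ is among the candidates, so the selected extension is no larger than the true one. By Theorem \ref{t:main} they coincide. This run therefore ends at the true representation. Every completed run gives a representation, so step 3 selects the true one, again by Theorem \ref{t:main}.

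There are $O(p^m)$ runs, each with at most $p$ extensions. Each extension examines $O(p^{\Delta+1})$ systems of at most $p$ equations in at most $2\Delta$ unknowns. The total cost is $O(p^{7\Delta+5})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
The minimized criterion for $\P$ is $a_ns(\P)+O_p(n^{-1})$. With probability tending to one, this is below the criterion of every larger pattern. Now take $\P'\ne\P$ with $s(\P')\le s(\P)$. A zero of its population moments would give a representation supported on $\P'$. By Theorem \ref{t:main} this would be the true one, forcing $\P'=\P$. So there is no zero, and compactness bounds the population criterion away from zero. There are finitely many patterns and the sample moments converge uniformly. Hence $\hat\P=\P$ with probability tending to one.

For $\P$, the true $\lambda$ is the unique zero of the population moments, so $\tilde\lambda$, $\hat V$ and $\hat\lambda$ are consistent. If $J$ annihilates a direction $(C_0,C_1)$, then $\Psi_\theta(C_0,C_1,0)$ is supported on the diagonal and $H$. Thus $\Psi_\theta(C_0,C_1,B)=0$ for some $(C_0,C_1,B)\in\mathcal D$, and Lemma \ref{l:rigid} gives $C_0=C_1=0$. So $J$ has full column rank.

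The central limit theorem gives $n^{1/2}\hat g_\P(\lambda)\to N(0,V)$. The usual expansion for the generalized method of moments \citep{hansen1982} gives
\[
\hat\lambda-\lambda=-(J^\T V^{-1}J)^{-1}J^\T V^{-1}\hat g_\P(\lambda)+o_p(n^{-1/2}).
\]
Both limits follow, since there are $p(p-1)/2-|H|$ moments and $|G_0|+|G_1|$ coefficients.
\end{proof}

\end{document}
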